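# Approximating Choice Data by Models with Independent Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Narita, and Saito show that random-coefficient models such as mixed logit can approximate every random utility model on $n$ alternatives with $n-1$ characteristics. They allow any joint distribution of the coefficients, whereas applications often assume independence. We ask what this restriction costs. We fix the characteristics and a shock distribution with a density and convex support, and leave the fixed effects and the marginal distributions of the coefficients free. When the choice sets include all pairs and triples, every random utility model can be approximated arbitrarily well if and only if each ranking, or its reverse, is the ordering by a single characteristic. The minimal number of characteristics is therefore $n!/2$. We then study two relaxations. On the domain of all choice sets, $2^{H(\alpha)n}$ latent classes reduce the minimum to $(n!)^{1-\alpha+o(1)}$, where $H$ is binary entropy and $0\le\alpha<1/2$. On pairs and triples with independent shocks, the best set of $K\le n!$ characteristics has worst-case error proportional to $1-\log K/\log n!$, up to constant factors and a vanishing term.

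## 1 Introduction

Random-coefficient discrete choice models owe much of their appeal to approximation theorems. McFadden and Train (2000) show that mixed logit approximates continuous random utility models once enough polynomial terms are included. For a fixed set of $n$ alternatives, Chang, Narita, and Saito (2022, henceforth CNS) show that the exact requirement is affine independence of the characteristic vectors, so that $n-1$ characteristics suffice.

Both results allow the coefficients to be dependent. Applied specifications usually restrict this dependence. Goldszmidt et al. (2026) survey 25 recent papers, of which 20 use random coefficients for their main results. Only one estimates a free correlation between coefficients, and seven others obtain correlation only through demographics.

In this paper, we ask whether additional characteristics can take the place of dependence, and how many are needed. A parameter count does not answer the question, because each marginal distribution is already infinite-dimensional.

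Our main result (Theorem 1) covers any partition of the coefficients into mutually independent blocks. Suppose that the choice sets include all pairs and triples, and that the shocks have a density with convex support. Then the model approximates every random utility model if and only if every ranking can be represented by one block acting alone. With fully independent coefficients, this takes $n!/2$ characteristics. For ten alternatives, independence raises the requirement from 9 characteristics to 1,814,400. Polynomial terms need not help: if there are fewer than $n-1$ original characteristics, all positive, then no collection of monomials in them satisfies the condition.

A researcher might respond by introducing latent classes, with independence imposed only within each class. Theorem 2 gives the asymptotic trade-off between classes and characteristics for arbitrarily accurate approximation on all choice sets. For every fixed $\gamma<2$ and large $n$, a model with at most $\gamma^n$ classes still needs more than $\sqrt{n!}$ characteristics. With $n2^{n-1}$ classes, class-specific fixed effects alone suffice.

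The researcher might instead accept some error. Theorem 3 considers independent shocks and choices from pairs and triples. It determines the worst-case error of every one-class specification up to absolute constant factors. With independent coefficients, this error can tend to zero as $n$ grows only if $K\ge(n!)^{1-o(1)}$.

Section 2 introduces the model. Section 3 states the characterization and the result on latent classes. Section 4 measures approximation errors. Section 5 revisits the DVD data used by CNS. The appendix contains the proofs.

### Related Literature

The closest work is CNS, whose characterization is the one-block case of Theorem 1. We take from them the framework and the idea of using a mixture of a ranking and its reverse as the target. That idea rests on an adjacency property of the random utility polytope (Doignon and Saito, 2023). Our Lemma 2 builds on their Lemma 4, which treats reversed rankings. Lu and Saito (2022) characterize the approximation power of mixed logit with a given polynomial degree. None of these papers imposes independence on the coefficients.

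Particular consequences of independence are known. Sattath and Tversky (1976) derive a multiplicative inequality for independent random utilities, which we adapt in Section 5. Goldszmidt et al. (2026) show that independent coefficients often produce nearly quadratic own-price elasticities. We ask when sufficiently many characteristics remove every restriction on a fixed set of alternatives.

Chierichetti, Kumar, and Tomkins (2021) show that about $n$ unrestricted logit classes approximate any random utility model to a fixed tolerance. Theorem 2 concerns arbitrarily small error, as in CNS, and the answer is very different.

Our proofs use several existing ideas. The lexicographic construction in Lemma 1 is in the spirit of elimination by aspects (Tversky, 1972). We use the representation of random utility by flows (Falmagne, 1978; Fiorini, 2004), through which Turansick (2022) characterizes uniqueness. Lemma 4 is related to the impossibility of selecting exactly one of three parties at random using pairwise shared randomness (Wolfe, Spekkens, and Fritz, 2019). Lemma 5 counts triples in the weak order on permutations, for which Hammett and Pittel (2008) count comparable pairs. It uses chain and antichain partitions, as do Bochkov and Petrov (2021). Lemma 6 uses a variance decomposition of the Efron and Stein (1981) type. Identity (4) is an additive form of a symmetrization identity in Macdonald (1995, Chapter III).

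## 2 Model

**Alternatives and choice sets:** The set $J$ has $n\ge3$ alternatives. The collection $\mathcal D$ of choice sets contains all two-element and three-element subsets of $J$.

**Rankings:** A ranking is a bijection $\pi:J\to\{1,\dots,n\}$, and we write $j\succ_\pi l$ if $\pi(j)>\pi(l)$. The set of rankings is $\Pi$, and $\pi^-$ is the reverse of $\pi$. A vector $v\in\mathbb R^J$ *represents* $\pi$ if $v_j>v_l$ whenever $j\succ_\pi l$.

**Random utility models:** Let $\rho^\pi(D,j)$ equal one if $j$ is the best element of $D$ under $\pi$, and zero otherwise. A random utility model is a function $\sum_\pi\nu(\pi)\rho^\pi$, where $\nu$ is a probability distribution on $\Pi$.

**Characteristics:** The characteristics are vectors $x^1,\dots,x^K\in\mathbb R^J$, which form the columns of a matrix $X$. They may be arbitrary functions of some original variables. The index set $\{1,\dots,K\}$ is partitioned into *blocks*. For a block $B$, let $V_B$ be the span of $\{x^k:k\in B\}$. Let $V$ be the union of these subspaces.

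**Shocks:** Following CNS, a probability measure $\mu$ on $\mathbb R^J$ is *standard* if it has a density and convex support. Logit and probit shocks are standard.

**Definition 1.** A *block-independent model* has utilities and choice probabilities
$$u=\eta+X\beta+\varepsilon,\qquad \rho(D,j)=\Pr(u_j>u_l\text{ for all }l\in D\setminus\{j\}).$$
Here $\eta\in\mathbb R^J$ is a vector of fixed effects, $\varepsilon\sim\mu$ is independent of $\beta$, and the subvectors $(\beta_k)_{k\in B}$ are mutually independent across blocks. If all blocks are singletons, the model has *independent coefficients*.

The researcher fixes $X$, the blocks, and $\mu$. The fixed effects and the distribution of each block may depend on the target. A target can be *approximated* if it is a limit of such models. A specification is *universal* if it can approximate every random utility model.

## 3 Main Result

**Theorem 1.** *Let $\mu$ be standard.*

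*(i) If every ranking is represented by a vector in $V$, then block-independent models approximate every random utility model, even without fixed effects.*

*(ii) If no vector in $V$ represents $\pi$, then block-independent models cannot approximate $\frac12\rho^\pi+\frac12\rho^{\pi^-}$, even with fixed effects.*

With unrestricted dependence, the relevant set is the sum of the subspaces $V_B$. Independence replaces the sum by the union. To see why, consider a population divided between $\pi$ and $\pi^-$. Under independence, exchanging one block of coefficients between two typical agents produces another typical agent. Some such exchange must turn $\pi^-$ into $\pi$, so that block alone reverses every comparison.

**Corollary 1.** *Let $\mu$ be standard and the coefficients independent.*

*(i) A specification is universal if and only if every ranking is represented by $x^k$ or $-x^k$ for some $k$. The smallest universal specification has exactly $n!/2$ characteristics.*

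*(ii) If the characteristics are monomials in $d<n-1$ strictly positive variables, then the specification is not universal, whatever the number and degrees of the monomials.*

The negative statements apply in particular to independent normal or log-normal coefficients. The positive statement uses unrestricted marginal distributions with very different scales.

### 3.1 Latent Classes

A *$c$-class model* is a convex combination of at most $c$ block-independent models with the same $X$, blocks, and $\mu$. Each class has its own fixed effects and coefficient distributions. The classes may be unobserved types or demographic cells.

Let $K^*(n,c)$ be the smallest number of characteristics for which $c$-class models are universal when the coefficients are independent within each class. Let $H(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$.

**Theorem 2.** *Let $\mathcal D$ contain all nonempty subsets of $J$. For each $n$, let $\mu$ be any standard measure.*

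*(i) If $\alpha\in[0,\frac12)$ is fixed and $c=2^{(H(\alpha)+o(1))n}$, then*
$$K^*(n,c)=(n!)^{1-\alpha+o(1)}.$$

*(ii) If $c\ge n2^{n-1}$, then $K^*(n,c)=0$.*

Statement (ii) is the usual Carathéodory bound and is included for comparison. As the exponential growth rate of $c$ approaches that of $2^n$, the exponent in (i) falls only to $1/2$.

The upper bound in (i) lets the class determine an agent's best $\alpha n$ alternatives, and supplies a characteristic for each ordering of the remainder. The lower bound shows that no other use of the classes improves the exponent.

## 4 Measuring Approximation Errors

We return to one class. In this section, $\mathcal D$ consists of the pairs and triples. Define the worst-case error
$$\mathcal E(X)=\sup_{\hat\rho}\ \inf_\rho\ \max_{D\in\mathcal D,\,j\in D}|\rho(D,j)-\hat\rho(D,j)|,$$
where $\hat\rho$ ranges over random utility models and $\rho$ over block-independent models with fixed effects. Define the *misranking rate*
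$$r(X)=\max_{\pi\in\Pi}\ \min_p\ \max_{j\succ_\pi l}\ p\{v:v_j\le v_l\},$$
where $p$ ranges over finitely supported distributions on $V$. This rate measures how well each ranking can be imitated by agents who each attend to one block. It depends only on the finitely many weak orders induced by $V$.

**Theorem 3.** *Let $\mu$ be standard, with independent coordinates.*

*(i) For every $X$ and every partition into blocks,*
$$\tfrac1{68}\,r(X)\le\mathcal E(X)\le2\,r(X).$$

*(ii) Suppose that the coefficients are independent and $1\le K\le n!$. Let $\kappa=\log K/\log n!$. As $n\to\infty$, uniformly in $K$ and $\mu$,*
$$\tfrac1{34}(1-\kappa)-o(1)\le\inf_{X\in\mathbb R^{n\times K}}\mathcal E(X)\le2(1-\kappa)+o(1).$$

Thus even exponentially many independent coefficients leave an error bounded away from zero on some pair or triple. We have not optimized the constants.

## 5 Application to Data

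CNS study four DVDs described by two characteristics.

| Product | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Price per disc | 5.7747 | 7.6694 | 13.0955 | 13.2256 |
| Helpful votes | 462 | 20 | 496 | 8424 |

With unrestricted dependence, their linear specification represents 12 of the 24 rankings, and their quadratic specification is universal.

Product 4 exceeds product 3 in both characteristics, and product 3 exceeds products 1 and 2 in both. Hence single monomials in these uncentered variables represent only $4\succ3\succ2\succ1$, $4\succ3\succ1\succ2$, and their reverses. By Theorem 1, independent coefficients on monomials fail on ten of the twelve targets $\frac12\rho^\pi+\frac12\rho^{\pi^-}$, at every degree.

We can bound the error explicitly with a version of the Sattath–Tversky inequality.

**Proposition 1.** *Suppose that the coefficients are independent and the shocks have independent coordinates. If no $x^k_j$ lies strictly between $x^k_i$ and $x^k_l$, then*
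$$\rho(\{i,j,l\},j)\ge\rho(\{i,j\},j)\,\rho(\{j,l\},j).$$

The hypothesis holds for $j=4$ and any collection of monomials. Suppose that half of the population ranks $1\succ4\succ3$ and the other half ranks $3\succ4\succ1$. A model with error $\delta\le\frac12$ must satisfy $\delta\ge(\frac12-\delta)^2$, so $\delta\ge1-\sqrt3/2>0.13$. Every mixed logit with independent coefficients on these monomials therefore misses some choice probability by more than 13 percentage points, whatever its fixed effects.

# Appendix: Proofs

## A Proof of Theorem 1 and Corollary 1

We first prove three lemmas that are also used later.

**Lemma 1.** *Let $p$ be a finitely supported distribution on $V$. There exist finitely supported, block-independent coefficient vectors $\beta^t$, and a random vector $v\sim p$ on the same probability space, such that $v_j>v_l$ implies $(X\beta^t)_j-(X\beta^t)_l\to\infty$ as $t\to\infty$.*

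*Proof.* Assign each atom of $p$ to one block whose subspace contains it. Number the blocks that receive atoms $1,\dots,q$, and set all other coefficients to zero. Let $W_i$ be the total mass assigned to blocks $1,\dots,i$, with $W_0=0$.

Independently across $i$, block $i$ selects each of its atoms $a$ with probability $p(a)/W_i$. It selects nothing with the remaining probability $W_{i-1}/W_i$. Let $\zeta_i$ be its selection, or zero if there is none. Choose its coefficients so that it contributes $t^i\zeta_i$ to utility.

Block 1 always selects an atom. Let $v$ be the selection of the highest-numbered block that makes one. For an atom $a$ of block $i$,
$$\Pr(v=a)=\frac{p(a)}{W_i}\prod_{i'>i}\frac{W_{i'-1}}{W_{i'}}=p(a).$$
If $v_j>v_l$, then $(X\beta^t)_j-(X\beta^t)_l$ is a nonconstant polynomial in $t$ with positive leading coefficient. ∎

Call $\Phi\subset\Pi$ *separated* if any two distinct members disagree on at least two pairs. Let $\nu_v$ be the distribution of the ranking represented by $v+\varepsilon$.

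**Lemma 2.** *Let $\mu$ be standard and $\Phi$ separated. For every $\delta>0$ there is $\delta'>0$ such that, for all $v$, the inequality $\nu_v(\Phi)>1-\delta'$ implies $\max_{\pi\in\Phi}\nu_v(\pi)>1-\delta$.*

*Proof.* Otherwise there is a sequence $v^t$ with $\nu_{v^t}(\Phi)\to1$ and $\max_{\pi\in\Phi}\nu_{v^t}(\pi)\le1-\delta$. Pass to a subsequence along which $v^t_j-v^t_l\to\gamma_{jl}\in[-\infty,\infty]$ for every pair.

Let $O$ be the interior of the support of $\mu$. It is convex, and $\mu(O)=1$ because the boundary of a convex set has Lebesgue measure zero. The hyperplanes $\varepsilon_l-\varepsilon_j=\gamma_{jl}$ with finite $\gamma_{jl}$ divide $O$ into finitely many open cells, each of positive measure. For $\varepsilon$ in a cell, $v^t+\varepsilon$ eventually represents a ranking that depends only on the cell. Since $\nu_{v^t}(\Phi)\to1$, all these rankings belong to $\Phi$.

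If there were two cells, a generic segment joining them would cross the hyperplanes one at a time. A crossing changes the order of exactly one pair, contrary to separation. Hence there is one cell, and the probability of its ranking tends to one. This is a contradiction. ∎

Write $\rho^\Phi=|\Phi|^{-1}\sum_{\pi\in\Phi}\rho^\pi$. Call $\Phi$ *rigid* if it is separated and the uniform distribution on $\Phi$ is the only distribution on $\Pi$ that generates $\rho^\Phi$.

**Lemma 3.** *Let $\mu$ be standard and $\Phi$ rigid. Suppose that $c$-class models approximate $\rho^\Phi$. Then there exist $\theta\in\mathbb R^J$ and a grid $G=\prod_BG_B$, with each $G_B\subset\mathbb R^B$ finite, such that $\theta+X\beta$ represents a ranking $R(\beta)\in\Phi$ for every $\beta\in G$, and $R$ takes at least $|\Phi|/c$ values.*

*Proof.* Pass to a subsequence along which the class weights and the distributions of rankings within classes converge. By rigidity, the limiting mixture is uniform on $\Phi$. Some class therefore has a limiting distribution $\nu$ with support $\{\pi_1,\dots,\pi_m\}\subset\Phi$, where $m\ge|\Phi|/c$.

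Let $\eta^t$ and $\beta^t$ belong to this class, and put $v^t=\eta^t+X\beta^t$. Let $M(v)$ be a most likely member of $\Phi$ under $\nu_v$, with ties broken in a fixed order. Since $\mathbb E\,\nu_{v^t}(\Phi)\to1$, Lemma 2 gives
$$\Pr\bigl(v^t+\varepsilon\text{ represents }M(v^t)\bigr)\to1.\tag{1}$$
In particular, the distribution of $M(v^t)$ converges to $\nu$.

Draw $m$ independent copies of $\beta^t$ and one independent $\varepsilon$. Form $m^q$ hybrids, where $q$ is the number of blocks, by taking each block from one of the copies. By block independence, each hybrid has the distribution of $\beta^t$. Hence, with probability tending to one, the event in (1) holds for all hybrids at once.

With probability tending to $\prod_i\nu(\pi_i)>0$, the $i$th copy has $M(v^t)=\pi_i$ for every $i$. For large $t$, some realization has both properties. Let $G$ be its set of hybrids and let $\theta=\eta^t+\varepsilon$. ∎

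### A.1 Proof of Theorem 1

For (i), let $\nu$ generate the target. Choose $v^\pi\in V$ representing each $\pi$, and apply Lemma 1 with $p(v^\pi)=\nu(\pi)$. For every realization, $X\beta^t+\varepsilon$ eventually represents the same ranking as $v$. The distribution of rankings therefore converges to $\nu$.

For (ii), inclusion and exclusion give, for any random ranking,
$$\Pr(j\text{ is not between }i\text{ and }l)=1-\rho(\{i,j\},j)-\rho(\{j,l\},j)+2\rho(\{i,j,l\},j).\tag{2}$$
At $\frac12\rho^\pi+\frac12\rho^{\pi^-}$, the right side vanishes whenever $i\succ_\pi j\succ_\pi l$. A distribution generating this target is thus supported on $\{\pi,\pi^-\}$, and any binary choice determines its weights. Since $n\ge3$, this set is also separated, so it is rigid.

Suppose that the target can be approximated. Lemma 3 with $c=1$ gives a grid on which $R$ takes exactly the values $\pi$ and $\pi^-$. Changing one block at a time, we find $\beta,\beta'$ that differ in a single block $B$ and satisfy $R(\beta)=\pi$ and $R(\beta')=\pi^-$. Then $X(\beta-\beta')\in V_B$ represents $\pi$, contrary to assumption. ∎

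### A.2 Proof of Corollary 1

The multiples of one characteristic represent at most one pair $\{\pi,\pi^-\}$, and any such pair can be obtained in this way. This gives (i).

For (ii), let $y_j$ be the vector of original variables for alternative $j$. A monomial orders the alternatives as a linear function of $\log y_j$ does, and so does its negative. The $n>d+1$ points $\log y_j\in\mathbb R^d$ are affinely dependent. By Lemma 3 of CNS, linear functions represent every ranking of a finite family of points if and only if the points are affinely independent. Hence the condition in (i) fails. ∎

## B Proof of Theorem 2

For a distribution on $\Pi$, let $f(T,j)$ be the probability that $T$ is exactly the set of alternatives ranked above $j$. For $j\in D$,
$$\rho(D,j)=\sum_{T\subset J\setminus D}f(T,j).$$
By Möbius inversion, $f$ and $\rho$ determine each other when all choice sets are present. The *top-$a$ set* of a ranking is the set of its best $a$ alternatives, and its *top-$a$ list* also records their order. Bottom sets are defined in the same way.

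### B.1 Upper Bounds

The set of random utility models has dimension less than $n2^{n-1}$. By Carathéodory's theorem, each is a mixture of at most $n2^{n-1}$ rankings. Fixed effects alone approximate any one ranking. This proves (ii).

For (i), fix an integer $a<n$ and a distribution $\nu$ on $\Pi$. The numbers $f(T,j)$ with $|T|<a$ are linear in the distribution of the top-$a$ list. By Carathéodory's theorem, they are matched by a distribution on at most
$$1+n\sum_{i<a}\binom ni\tag{3}$$
lists. These numbers also determine the distribution of the top-$a$ set. Complete each list by ordering the remaining alternatives according to $\nu$, conditional on that top set. This preserves every $f(T,j)$, and hence every choice probability.

Use one class for each list. For each set of $n-a$ alternatives and each ordering of that set, include a characteristic that induces the ordering. This takes $n!/a!$ characteristics. Within a class, Lemma 1 approximates the required distribution of orderings outside the list. Sufficiently large fixed effects on the listed alternatives put them on top, in the required order, with probability arbitrarily close to one.

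If $\alpha=0$, take $a=0$. Otherwise take $a=\lfloor\alpha'n\rfloor$ with $0<\alpha'<\alpha$. Then (3) is at most $1+n2^{H(\alpha')n}\le c$ for large $n$, and $n!/a!=(n!)^{1-\alpha'+o(1)}$. Letting $\alpha'\uparrow\alpha$ gives the upper bound.

### B.2 Two Lemmas for the Lower Bound

For distinct rankings, write $\sigma\to_x\pi$ if $x_j>x_l$ for every pair with $j\succ_\pi l$ and $l\succ_\sigma j$. We call this an *arrow* of $x$, with tail $\sigma$ and head $\pi$. If $v$ represents $\sigma$ and $v+tx$ represents $\pi$ for some $t>0$, then $\sigma\to_x\pi$. Replacing $x$ by $-x$ reverses its arrows.

Call $\Phi$ *crossing* if, for any two disjoint subsets of $\Phi$ with one or two members each, some pair of alternatives is ordered one way throughout the first subset and the other way throughout the second.

**Lemma 4.** *Let the coefficients be independent, let $\Phi$ be crossing, and let $R:G\to\Phi$ be as in Lemma 3. Any three distinct values of $R$ can be labeled $\pi_1,\pi_2,\pi_3$ so that $\pi_2\to_x\pi_1$ and $\pi_3\to_x\pi_1$ for some $x\in\{\pm x^1,\dots,\pm x^K\}$.*

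*Proof.* We consider only arrows between members of $\Phi$.

*Step 1: After changing signs, all arrows of each characteristic have the same head.*

Suppose that $\sigma\to_x\pi$ and $\sigma'\to_x\pi'$, with $\sigma\ne\sigma'$ and $\pi\ne\pi'$. The sets $\{\pi,\sigma'\}$ and $\{\sigma,\pi'\}$ are disjoint. The crossing property then gives a pair with both $x_j>x_l$ and $x_l>x_j$, which is impossible. Thus any two arrows of $x$ share a head or share a tail. It follows that all share a head or all share a tail.

Change the signs of $x^k$ and $\beta_k$ where needed, and call the common head $h(k)$. Coordinates without arrows do not affect $R$ and can be ignored. Raising coordinate $k$ either leaves $R$ unchanged or changes it to $h(k)$. Consequently, a value $\pi$ is preserved when we raise a coordinate with $h(k)=\pi$ or lower one with $h(k)\ne\pi$.

*Step 2: Some single coordinate change connects two of the three values.*

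Let $A_i=\{k:h(k)=\pi_i\}$. For the rest of the proof, freeze all coordinates outside $A_1\cup A_2\cup A_3$ at their minima. Let $p_i$ be the grid point with the coordinates in $A_i$ maximal and all others minimal. By Step 1, $R(p_i)=\pi_i$.

Starting from $p_1$, raise the coordinates in $A_2$ one at a time. Starting from $p_2$, do the same with $A_1$. The two paths end at the same point, and both take values in $\{\pi_1,\pi_2\}$. One of them therefore changes value. After exchanging labels if necessary, we obtain points $p,p'$ with $R(p)=\pi_2$ and $R(p')=\pi_1$, where $p'$ results from raising one coordinate $k\in A_1$.

*Step 3: One characteristic has arrows involving all three values.*

Let $N_i$ be the set of unfrozen coordinates that have an arrow with head or tail $\pi_i$. Whether $R=\pi_i$ depends only on the coordinates in $N_i$. Suppose that $N_1\cap N_2\cap N_3$ is empty, and note that $k\in N_2$.

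In both $p$ and $p'$, replace the coordinates outside $N_2$ by those of $p_3$. The first point still has value $\pi_2$, and the second still does not. Since the second is obtained from the first by raising $k$, its value is $h(k)=\pi_1$.

In the second point, now replace the coordinates in $N_2\cap N_3$ by those of $p_3$. They lie outside $N_1$, so the value remains $\pi_1$. But the resulting point agrees with $p_3$ on $N_3$, so its value is $\pi_3$. This is a contradiction.

Hence some unfrozen coordinate belongs to all three sets. Its head is one of the three rankings, and the other two are tails. ∎

The next lemma shows that the conclusion of Lemma 4 is rare for independent random rankings.

**Lemma 5.** *Let $|W|=m\ge1$ and $x\in\mathbb R^W$. The number of triples of rankings of $W$ with $\sigma_2\to_x\sigma_1$ and $\sigma_3\to_x\sigma_1$ is at most*
$$(m!)^2\bigl(2e(1+\log_2m)\bigr)^{2m}.$$

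*Proof.* Breaking ties in $x$ only adds arrows, so assume that there are none. Fix $\sigma_1$. Call a set *ascending* if $\sigma_1$ agrees with $x$ on all its pairs, and *descending* if $\sigma_1$ disagrees with $x$ on all its pairs.

Partition $W$ by repeatedly removing a largest descending set, and let $m_1,m_2,\dots$ be the sizes of the parts. Give $j$ the grade $g(j)=g$ if its part has size in $[2^g,2^{g+1})$.

If $\sigma\to_x\sigma_1$, then $\sigma$ agrees with $\sigma_1$ on every descending set. Since $m_i!\ge(m_i/e)^{m_i}$, the number of such $\sigma$ is at most
$$\frac{m!}{\prod_im_i!}\le m!\,\omega(\sigma_1),\qquad \omega(\sigma_1)=\prod_{j\in W}e\,2^{-g(j)}.$$

By the greedy choice, the elements of grade $g$ contain no descending set of size $2^{g+1}$. They can therefore be partitioned into at most $2^{g+1}$ ascending sets: group them by the length of the longest descending sequence of that grade ending at each element. Label each element by its grade and the index of its ascending set.

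Read the labels once in the order of $x$ and once in the order of $\sigma_1$. These two words determine $\sigma_1$, because elements with the same label appear in the same order in both. Give a label of grade $g$ the weight $e2^{-g}$, and give a word the product of the weights of its letters. Both words have weight $\omega(\sigma_1)$.

The total weight of all possible labels is at most $L=2e(1+\log_2m)$. Thus $\sum_{\sigma_1}\omega(\sigma_1)^2\le L^{2m}$, which proves the bound. ∎

### B.3 Lower Bound

Fix $\delta>0$ with $\alpha+\delta<\frac12$, and any $X$ with $K\le(n!)^{1-\alpha-2\delta}$. For large $n$, we construct a target that cannot be approximated. Since $\delta$ is arbitrary, this completes the proof.

Partition $J$ into $Y$ and $Z$ so that $|Y|=N=2h$ is even and $z=|Z|$ is within 2 of $n/\sqrt{\log n}$. Put $s=\lfloor(\alpha+\delta)n\rfloor$, so that $s\le h$ for large $n$. Let $\mathcal S$ be the family of $h$-element subsets of $Y$.

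For each nonempty $T\subset Y$, draw $\phi(T)$ and $\psi(T)$ uniformly from $T$. For each $S\in\mathcal S$, draw a uniform ranking $\tau_S$ of $Z$. All draws are independent. Define a ranking $\pi_S$ that puts $S$ above $Z$ and $Z$ above $Y\setminus S$, as follows.

- Order $S$ from worst to best by repeatedly removing $\phi(T)$ from the remaining set $T$.
- Order $Z$ by $\tau_S$.
- Order $Y\setminus S$ from best to worst by repeatedly removing $\psi(T)$ from the remaining set $T$.

Let $a(S,S')$ be the largest $a\le h$ for which $\pi_S$ and $\pi_{S'}$ have the same top-$a$ set. They then have the same top-$a$ list. Define $b(S,S')$ likewise using bottom sets.

*Step 1: Every nonempty $\Phi\subset\{\pi_S:S\in\mathcal S\}$ is rigid.*

An element of $S\setminus S'$ is above all of $Z$ in $\pi_S$ and below all of $Z$ in $\pi_{S'}$. Thus $\Phi$ is separated.

Let $\nu$ generate $\rho^\Phi$, and let $\nu(\sigma)>0$. Since $\rho^\Phi$ determines $f$, for each $i$ some member of $\Phi$ has the same top-$(i-1)$ set and the same $i$th alternative as $\sigma$. In particular, the top-$h$ set of $\sigma$ is some $S$ with $\pi_S\in\Phi$.

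For $i\le h$, the $i$th alternative of $\sigma$ must be $\phi$ of its top-$i$ set. For $h<i\le h+z$, its top-$(i-1)$ set contains $S$, so the matching member of $\Phi$ is $\pi_S$. For $i>h+z$, its $i$th alternative must be $\psi$ of the remaining set. Hence $\sigma=\pi_S$. Finally, $\nu(\pi_S)=\sum_{j\notin S}f(S,j)=1/|\Phi|$.

*Step 2: With probability $1-o(1)$, the family $\{\pi_S:S\in\mathcal S\}$ is crossing.*

By enlarging the two subsets in the definition, it suffices to consider four distinct sets $S_1,\dots,S_4$. Generate $\tau_{S_1},\tau_{S_2},\tau_{S_3}^-,\tau_{S_4}^-$ from the four coordinates of $z$ independent uniform points in $[0,1]^4$. The required pair exists if one point exceeds another in every coordinate.

Divide the cube into $g^4$ equal subcubes, where $g=\lfloor z^{1/4}\rfloor$. Their centers lie on at most $4g^3$ lines parallel to the main diagonal, with at most $g$ on each line. If no point exceeds another, at most one subcube on each line is occupied. This has probability at most
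$$g^{4g^3}(4/g)^z=\exp\bigl(-(\tfrac14-o(1))z\log z\bigr).$$
Since $z\log z\sim n\sqrt{\log n}$, a union bound over at most $16^n$ quadruples proves the step.

*Step 3: With probability at least $\frac12$, there is $\mathcal S'\subset\mathcal S$ with $|\mathcal S'|\ge\binom Ns/(2n^2)$ such that $a(S,S')+b(S,S')<s$ for all distinct $S,S'\in\mathcal S'$.*

Draw $S$ and $S'$ independently and uniformly. Reveal their top sets from size $h$ downward. Until the sets coincide, the two processes use different values of $\phi$. The same holds for bottom sets and $\psi$. Thus $(a(S,S'),b(S,S'))$ has the same distribution as for two independent uniform rankings of $Y$. It equals a given $(a,b)$ with probability at most $a!\,b!\,(N-a-b)!/N!$.

If $a+b\ge s$, then each of $a$, $b$, and $N-a-b$ is at most $N-s$. Log-convexity of the factorial gives $a!\,b!\,(N-a-b)!\le s!\,(N-s)!$. Hence the expected fraction of ordered pairs with $a+b\ge s$, including the pairs $S=S'$, is at most $n^2/\binom Ns$.

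With probability at least $\frac12$, the fraction is at most twice this bound. The step then follows from Turán's theorem: a graph with $M$ vertices and average degree $\bar d$ has an independent set of size at least $M/(\bar d+1)$.

For the next step, put $w=\lceil n^{2/3}\rceil$. Call three distinct members of $\mathcal S$ *regular* if there are integers $0\le a,b\le h$ with $a+b<s$ such that each of the three pairs satisfies
$$a\le a(S,S')<a+w,\qquad b\le b(S,S')<b+w.$$

*Step 4: With probability $1-o(1)$, no regular triple satisfies $\pi_{S_2}\to_x\pi_{S_1}$ and $\pi_{S_3}\to_x\pi_{S_1}$ for any $x\in\{\pm x^1,\dots,\pm x^K\}$.*

The rankings in a regular triple share their top-$a$ and bottom-$b$ sets. Let $W$ be the rest of $Y$, and let $m=|W|>N-s$. Their restrictions to $W$ are distinct and inherit both arrows.

Fix $S_1,S_2,S_3,a,b,W$ and three rankings of $W$. Consider the event that the triple is regular with these data and has these restrictions. If the event is possible, it prescribes the three top-$i$ sets and the value of $\phi$ on each, for $a<i\le h$. For $i\ge a+w$, the three sets are distinct. The same statements hold for $\psi$ at the bottom. The event therefore has probability at most
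$$\left(\prod_{i=a+w}^hi\ \prod_{i=b+w}^hi\right)^{-3}\le\left(\frac{n^{2w}}{(h-a)!\,(h-b)!}\right)^3\le\left(\frac{n^{2w}2^n}{m!}\right)^3.$$

For each $x$, Lemma 5 leaves at most $(m!)^2e^{O(n\log\log n)}$ choices of the three restrictions. There are at most $2K$ choices of $x$ and at most $16^nn^2$ choices of the other data. The total probability is at most
$$\frac{K\,e^{O(n\log\log n)}}{(N-s)!}\le(n!)^{-\delta+o(1)}.$$

*Step 5: Conclusion.*

Choose a realization with the properties in Steps 2–4, and let $\Phi=\{\pi_S:S\in\mathcal S'\}$. Then $\Phi$ is rigid and crossing, and $|\Phi|\ge2^{(H(\alpha+\delta)-o(1))n}$. If $c$-class models approximated $\rho^\Phi$, Lemma 3 would give a grid on which $R$ takes at least $|\Phi|/c\ge2^{\Omega(n)}$ values.

Color each pair $\{\pi_S,\pi_{S'}\}$ of these values by $(\lfloor a(S,S')/w\rfloor,\lfloor b(S,S')/w\rfloor)$. There are $Q=O(n^{2/3})$ colors. By the elementary Ramsey bound, any $Q$-coloring of the pairs among $3\,Q!=2^{o(n)}$ objects has a monochromatic triangle. Such a triangle is a regular triple. Lemma 4 applied to it contradicts Step 4. ∎

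## C Proof of Theorem 3 and Proposition 1

Fix a ranking $\pi$. Write pairs as $e=(j,l)$ with $j\succ_\pi l$, and say that $v$ is *correct* on $e$ if $v_j>v_l$. Let $V^+$ be the union of $V$ and the $n$ coordinate axes.

**Lemma 6.** *Let $\mu$ be standard with independent coordinates. Let $(w_e)$ be a probability distribution on pairs, and let $\lambda\in[0,1]$. Suppose that every $v\in V^+$ is correct on a set of pairs of weight at most $1-\lambda$. Then every block-independent model differs from $\frac12\rho^\pi+\frac12\rho^{\pi^-}$ by at least $\lambda/17$ in some binary or ternary choice probability.*

*Proof.* Write $u=\eta+\sum_i\xi_i$, where the $\xi_i$ are the independent contributions of the blocks and of the individual shocks. Let $I_e=1\{u_j>u_l\}$ and $F=\sum_ew_eI_e$.

The conditional expectation $\mathbb E[I_e\mid\xi_1,\dots,\xi_i]$ is a nondecreasing function of the difference between coordinates $j$ and $l$ of $\xi_1+\dots+\xi_i$. Let $d_{e,i}$ be this quantity minus its value when $\xi_i$ is replaced by an independent copy $\xi_i'$. Orthogonality of martingale differences gives
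$$\operatorname{Var}I_e=\tfrac12\sum_i\mathbb E\,d_{e,i}^2,\qquad \operatorname{Var}F=\tfrac12\sum_i\mathbb E\Bigl(\sum_ew_ed_{e,i}\Bigr)^2.$$

If $d_{e,i}>0$, then $\xi_i-\xi_i'\in V^+$ is correct on $e$. If $d_{e,i}<0$, then $\xi_i'-\xi_i$ is correct on $e$. Thus each sign occurs on pairs of weight at most $1-\lambda$. Discard the terms whose sign is opposite to that of the sum and apply the Cauchy–Schwarz inequality. This gives
$$\Bigl(\sum_ew_ed_{e,i}\Bigr)^2\le(1-\lambda)\sum_ew_ed_{e,i}^2.$$
Consequently,
$$\lambda\sum_ew_e\operatorname{Var}I_e\le\sum_ew_e\operatorname{Var}I_e-\operatorname{Var}F=\tfrac12\sum_{e,e'}w_ew_{e'}\operatorname{Var}(I_e-I_{e'}).$$

Let $\delta$ be the largest error on pairs and triples. Then $\operatorname{Var}I_e\ge\frac14-\delta^2$. By (2), each triple is ordered as in $\pi$ or $\pi^-$ except with probability at most $4\delta$.

Two distinct pairs $e,e'$ involve three or four alternatives. List these in the order of $\pi$. If each of the at most two consecutive triples is ordered as in $\pi$ or $\pi^-$, then $I_e=I_{e'}$. Hence $\operatorname{Var}(I_e-I_{e'})\le8\delta$.

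We obtain $\lambda(\frac14-\delta^2)\le4\delta$. If $\delta\le1/17$, this implies $\delta\ge\lambda/17$. Otherwise that bound is immediate. ∎

### C.1 Proof of Theorem 3(i)

Write $r=r(X)$, and let $\pi$ attain the maximum in its definition. By the minimax theorem, there is a distribution $w^0$ on pairs under which every $v\in V$ is incorrect on weight at least $r$. Under the uniform distribution on pairs, every vector on a coordinate axis is incorrect on weight at least $1-2/n\ge1/3$.

Mix $w^0$ and the uniform distribution with weights $\frac14$ and $\frac34$. Lemma 6 applies with $\lambda=r/4$ and gives the lower bound.

For the upper bound, let $\nu$ generate $\hat\rho$. For each $\pi$, let $p_\pi$ attain the inner minimum in the definition of $r$. Apply Lemma 1 to $p=\sum_\pi\nu(\pi)p_\pi$. The best element of a pair or triple has at most two competitors, so the resulting models satisfy
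$$\liminf_t\rho^t(D,j)\ge(1-2r)\hat\rho(D,j).$$
Choice probabilities sum to one, and therefore $\limsup_t|\rho^t(D,j)-\hat\rho(D,j)|\le2r$. ∎

### C.2 Proof of Theorem 3(ii)

*Upper bound.* Put $L=\lceil\log_2n\rceil$ and $m=\lfloor(\log_2K)/n\rfloor\le L$. Include all $2^{mn}\le K$ vectors in $\{0,\dots,2^m-1\}^J$ as characteristics.

Given $\pi$, write each $\pi(j)-1$ with $L$ binary digits. Choose $m$ digit positions uniformly at random, and let $v_j$ be the number formed by those digits in their original order. The vector $v$ is correct on a pair whenever the highest digit on which the pair differs is retained. Thus $r(X)\le1-m/L=1-\kappa+o(1)$, and (i) applies.

*Lower bound.* For distinct real numbers $(y_j)_{j\in J}$,
$$\sum_{\sigma\in\Pi}\ \prod_{j\succ_\sigma l}\Bigl(1+\frac1{y_j-y_l}\Bigr)=n!.\tag{4}$$
Indeed, the left side times the Vandermonde polynomial is an alternating polynomial of degree at most $\binom n2$. It is therefore a constant multiple of the Vandermonde polynomial. Scaling $y$ to infinity shows that the constant is $n!$.

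Define
$$A(\sigma,\pi)=\sum_{j\succ_\sigma l}\frac1{\pi(j)-\pi(l)}.$$
Fix $\theta\in(0,1)$ and take $y_j=\pi(j)/\theta$ in (4). Every factor is positive. The product depends only on the sequence of values of $\pi$ read in the order $\sigma$. Hence, for fixed $\sigma$, its average over $\pi$ is one.

There is a constant $C_\theta$ such that $\log(1+y)\ge y-C_\theta y^2$ for $|y|\le\theta$. Also, $\sum_{j\succ_\sigma l}(\pi(j)-\pi(l))^{-2}\le2n$. It follows that
$$\frac1{n!}\sum_\pi\exp\bigl(\theta A(\sigma,\pi)\bigr)\le\exp(2C_\theta n).$$

Break ties in each $\pm x^k$ and in each signed unit vector. This gives a set $\Sigma$ of at most $2(K+n)$ rankings. Summing the last inequality over $\Sigma$ shows that some $\pi$ satisfies
$$\theta A(\sigma,\pi)\le\log(2K+2n)+2C_\theta n\quad\text{for all }\sigma\in\Sigma.$$

For this $\pi$, give the pair $(j,l)$ the weight $1/[\Lambda(\pi(j)-\pi(l))]$, where
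$$\Lambda=\sum_{g=1}^{n-1}\frac{n-g}g=\log n!+O(n).$$
Each $\sigma\in\Sigma$ agrees with $\pi$ on pairs of total weight
$$\frac12+\frac{A(\sigma,\pi)}{2\Lambda}\le\frac{1+\kappa/\theta}2+o(1).$$
The strict comparisons of each $v\in V^+$ are contained in some $\sigma\in\Sigma$. Lemma 6 therefore gives $\mathcal E(X)\ge(1-\kappa/\theta)/34-o(1)$, uniformly in $X$, $K$, and $\mu$. Letting $\theta\uparrow1$ completes the proof. ∎

### C.3 Proof of Proposition 1

Change the signs of $x^k$ and $\beta_k$ where needed so that $x^k_j\ge\max\{x^k_i,x^k_l\}$ for every $k$. The events $\{u_j>u_i\}$ and $\{u_j>u_l\}$ are then both increasing in the independent variables $\beta_1,\dots,\beta_K,\varepsilon_j,-\varepsilon_i,-\varepsilon_l$. By the inequality of Harris (1960), increasing events in independent variables are nonnegatively correlated. ∎

## References

Bochkov, I. A., and F. V. Petrov (2021): "The Bounds for the Number of Linear Extensions via Chain and Antichain Coverings," *Order*, 38.

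Chang, H., Y. Narita, and K. Saito (2022): "Approximating Choice Data by Discrete Choice Models," arXiv:2205.01882. Statement numbers and data refer to the revised version.

Chierichetti, F., R. Kumar, and A. Tomkins (2021): "Light RUMs," *International Conference on Machine Learning*.

Doignon, J.-P., and K. Saito (2023): "Adjacencies on Random Ordering Polytopes and Flow Polytopes," *Journal of Mathematical Psychology*, 114.

Efron, B., and C. Stein (1981): "The Jackknife Estimate of Variance," *Annals of Statistics*, 9.

Falmagne, J.-C. (1978): "A Representation Theorem for Finite Random Scale Systems," *Journal of Mathematical Psychology*, 18.

Fiorini, S. (2004): "A Short Proof of a Theorem of Falmagne," *Journal of Mathematical Psychology*, 48.

Goldszmidt, A., L. Henry de Frahan, J. A. List, M. Mogstad, I. Muir, and A. Torgovitsky (2026): "Price Elasticities in Mixed Logit Demand Models," arXiv:2612.38142.

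Hammett, A., and B. Pittel (2008): "How Often Are Two Permutations Comparable?" *Transactions of the American Mathematical Society*, 360.

Harris, T. E. (1960): "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56.

Lu, J., and K. Saito (2022): "Mixed Logit and Pure Characteristics Models," working paper.

Macdonald, I. G. (1995): *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press.

McFadden, D., and K. Train (2000): "Mixed MNL Models for Discrete Response," *Journal of Applied Econometrics*, 15.

Sattath, S., and A. Tversky (1976): "Unite and Conquer: A Multiplicative Inequality for Choice Probabilities," *Econometrica*, 44.

Turansick, C. (2022): "Identification in the Random Utility Model," *Journal of Economic Theory*, 203.

Tversky, A. (1972): "Elimination by Aspects: A Theory of Choice," *Psychological Review*, 79.

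Wolfe, E., R. W. Spekkens, and T. Fritz (2019): "The Inflation Technique for Causal Inference with Latent Variables," *Journal of Causal Inference*, 7.
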